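# Realizable Solution Sets for Convex Multiobjective Optimization Problems with Variable Cones

Claude

*Autonomous unpublished manuscript*

A convex multiobjective problem with $m$ objectives on a closed convex subset of $R^n$ is fixed. Its ordering cones may vary from point to point, provided that they contain the nonnegative orthant and satisfy a closed-graph condition and a coercivity condition. It is shown that a compact set of weakly efficient values is the image of the solution set for some choice of cones if and only if a path of efficient values tends to it. For compact feasible sets, every choice of cones admits a Pareto optimal solution if and only if the Pareto frontier has the fixed-point property. The minimal images of solution sets are points when $m\le3$, whereas for $m\ge4$ a copy of every continuum in $R^{m-3}$ is a minimal solution set of some problem.

## 1. Introduction

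Variable ordering cones describe preferences whose trade-offs depend on the current decision; see [3, 6]. In [17], Wu, Chen, and Zou proved that the weakly efficient solutions of a subinvex problem form a nonempty compact set. Their cones contain the nonnegative orthant and satisfy a closed-graph condition and a coercivity condition, and their assumptions on the kernel make the objectives convex (Remark 2.3).

We ask the converse question. *If the problem is fixed and the cones range over all those allowed in [17], which nonempty compact sets occur?*

For a constant cone, Deng [4] and Huang, Yang, and Teo [9] characterized when the solution set is nonempty and compact. In [8], Hieu et al. characterized when it is unbounded. We know of no earlier description of the sets produced by varying the cones. The nearest model is the theorem of Robbins [15] that every nonempty closed subset of a ball is the fixed-point set of a self-map. Here there is an obstruction, and it depends on how the Pareto frontier lies in its closure.

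Theorem 3.3 determines all possible sets of optimal values. This determines the solution sets themselves when the objective map is injective. For other objective maps on compact sets, Theorem 3.5 gives an exact but less explicit criterion. In Section 4 we decide when a Pareto optimal solution is guaranteed, and we show that the minimal solution sets change character between three and four objectives.

## 2. Preliminaries

Let $K\subset R^n$ be nonempty, closed, and convex, and let $f=(f_1,\dots,f_m):R^n\to R^m$ have convex components. We study
$$\min_{x\in K}f(x).\tag{MOP}$$
Inequalities between vectors and the positive part $v^+$ are taken componentwise. We write $e_1,\dots,e_m$ for the standard basis, $e$ for its sum, $\Delta$ for the unit simplex, and $f'(y;v)$ for the vector of directional derivatives.

**Definition 2.1.** A map $C:K\to2^{R^m}$ is *admissible* if

- (C1) each $C(x)$ is a closed convex cone with $R^m_+\subset C(x)\ne R^m$;
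- (C2) the map $W(x)=R^m\setminus(-\operatorname{int}C(x))$ has closed graph;
- (C3) there is a nonempty compact $D\subset K$ such that, for each $y\in K\setminus D$, some $x\in D$ satisfies $f'(y;x-y)\in-\operatorname{int}C(y)$.

**Definition 2.2.** The *solution set* of (MOP) for $C$ is
$$J(C)=\{x\in K:(f(K)-f(x))\cap(-\operatorname{int}C(x))=\emptyset\}.\tag{2.1}$$
A set $S\subset R^m$ is *realizable* if $S=f(J(C))$ for some admissible $C$.

*Remark 2.3.* For closed $K$ and $m=n$, this is the setting of [17, Theorem 4.1], with the condition $\eta(y,y)=0$ read on all of $R^n$. Indeed, $\eta$ is affine in its first argument there, so $\eta(x,y)=A_y(x-y)$. If $\zeta\in\partial^\eta f_i(y)$, then $A_y^T\zeta$ is an ordinary subgradient. Hence subinvex functions are convex. The Lipschitz condition with respect to $\eta$ makes every ordinary subgradient at $y$ vanish on $\ker A_y$, so $\partial f_i(y)=A_y^T\partial^\eta f_i(y)$. Condition (v) of that theorem is therefore (C3). Conversely, convex objectives satisfy its assumptions with $\eta(x,y)=x-y$.

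**Definition 2.4.** Let $Y$ be the convex set $f(K)+R^m_+$, and put $L(b)=\{y\in Y:y\le b\}$. The sets of *efficient* and *weakly efficient values* are
$$E=\{y\in Y:L(y)=\{y\}\},\qquad E_w=\{y\in f(K):(y-\operatorname{int}R^m_+)\cap Y=\emptyset\}.\tag{2.2}$$
Let $P$ consist of the points that minimize over $Y$ some linear functional with strictly positive coefficients. These are the *properly efficient values* [7], and $P\subset E\subset E_w$. A point $x\in K$ is *Pareto optimal* if $f(x)\in E$. We say that $f$ has *bounded sections* if $\{x\in K:f(x)\le b\}$ is bounded for every $b$.

**Definition 2.5.** A *path* is a continuous map $\gamma$ on a half-line $[t_0,\infty)$. It *tends to* $S$ if $\operatorname{dist}(\gamma(t),S)\to0$. Its *cluster set* consists of the limits of sequences $\gamma(t_k)$ with $t_k\to\infty$.

The cluster set of a bounded path is a continuum, that is, a nonempty compact connected set. A path tends to a compact set $S$ exactly when it is bounded and its cluster set lies in $S$.

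**Lemma 2.6** (Browder [2], Mas-Colell [12]). *Let $X$ be a nonempty compact convex subset of a Euclidean space. Let $\Phi:X\times[\alpha,\beta]\to2^X$ have closed graph and nonempty convex values. Then $\{(x,\varepsilon):x\in\Phi(x,\varepsilon)\}$ has a connected subset meeting both $X\times\{\alpha\}$ and $X\times\{\beta\}$.*

The next consequence is in the spirit of the homotopy method of Eaves [5].

**Lemma 2.7.** *Let $X$ be as above, and let $\Phi:X\times(0,\varepsilon_0]\to2^X$ have relatively closed graph and nonempty convex values. Every relatively open set $U\subset X\times(0,\varepsilon_0]$ containing $F=\{(x,\varepsilon):x\in\Phi(x,\varepsilon)\}$ contains a path along which $\varepsilon\to0$.*

*Proof.* We may take $\varepsilon_0=1$. For each $k\ge1$, cover the compact set $F\cap\{1/(k+1)\le\varepsilon\le1/k\}$ by finitely many relatively open convex subsets of $U\cap\{1/(k+2)<\varepsilon<2/k\}$. Call them the sets of level $k$. The intersection graph of all these sets is locally finite.

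By Lemma 2.6 on intervals $[\alpha,1]$, sets of arbitrarily high level are connected in this graph to sets of level $1$. Thus some component is infinite. König's lemma gives distinct vertices $V_1,V_2,\dots$ with $V_j\cap V_{j+1}\ne\emptyset$, and their levels tend to infinity. Choose a point in each intersection and join consecutive points by segments. □

Put $Y_i=\{y\in Y:y-\tau e_i\in Y\text{ for some }\tau>0\}$. Then
$$Y\setminus E=Y_1\cup\dots\cup Y_m,\qquad Y_i+R^m_+=Y_i.\tag{2.3}$$

**Lemma 2.8.** *Let $f$ have bounded sections.*

(i) *The sets $Y$ and $E_w$ are closed, and each $L(b)$ is compact. In particular, $\overline E\subset E_w$.*

(ii) *There is a continuous map $r:Y\times(0,\infty)\to E$ with $r_i(y,\varepsilon)<y_i+\varepsilon$ for all $i$.*

(iii) *If $m\ge2$, a point of $\overline E$ lies in at most $m-2$ of the sets $Y_i$. In particular, $E$ is closed when $m\le2$.*

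*Proof.* (i) The sections are compact and $f$ is continuous. Hence $f(K)$ and $Y$ are closed and $L(b)$ is compact. The condition defining $E_w$ is closed.

(ii) Let $r(y,\varepsilon)$ minimize $\sum_i\exp(m(z_i-y_i)/\varepsilon)$ over $z\in Y$. The value at $z=y$ is $m$, and any point with value at most $m$ satisfies $z_i\le y_i+\varepsilon(\log m)/m$. So a minimizer exists by (i) and obeys the stated bound. It is unique by strict convexity and efficient by strict monotonicity. The map $r$ is locally bounded and has closed graph, so it is continuous.

(iii) A point $z\in\overline E$ lies on the boundary of $Y$. It therefore minimizes $\langle\lambda,\cdot\rangle$ over $Y$ for some $\lambda\in\Delta$, and
$$z\in Y_i\ \Longrightarrow\ \lambda_i=0.\tag{2.4}$$
Suppose that $z\in Y_i$ for all $i\ne j$. Then $\lambda=e_j$, so $y_j\ge z_j$ on $Y$. By convexity, $z'=z-\tau\sum_{i\ne j}e_i\in Y$ for some $\tau>0$. Every $y\in Y$ near $z$ satisfies $y\ge z'$ and $y\ne z'$, contrary to $z\in\overline E$. For $m=1$, the set $E$ is a point. □

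## 3. Relationships between Solution Sets and Efficient Values

We first pass from cones to weights and back. For an admissible $C$, choose $\rho$ with $D\subset\{\|x\|<\rho\}$, and set
$$K_\rho=\{x\in K:\|x\|\le\rho\},\qquad\Lambda(x)=\{\lambda\in\Delta:\langle\lambda,z\rangle\ge0\ \ \forall z\in C(x)\}.\tag{3.1}$$

**Lemma 3.1.** *Let $C$ be admissible.*

(i) *The map $\Lambda$ has nonempty convex values and closed graph.*

(ii) *The set $J(C)$ is compact, and $f(J(C))\subset E_w$.*

(iii) *If $x$ minimizes $\langle\lambda,f\rangle$ over $K_\rho$ for some $\lambda\in\Lambda(x)$, then $\|x\|<\rho$ and $x\in J(C)$.*

(iv) *The map $f$ has bounded sections.*

*Proof.* (i) By (C1), the dual of $C(x)$ is a nonzero convex subcone of $R^m_+$. Let $x_k\to x$ and $\lambda_k\to\lambda$, with $\lambda_k\in\Lambda(x_k)$. By (C2), each $z\in\operatorname{int}C(x)$ belongs to $C(x_k)$ for large $k$. Thus $\langle\lambda,z\rangle\ge0$, and $\lambda\in\Lambda(x)$.

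(ii) The set $J(C)$ is closed by (C2). In (C3), we have $f(y+\tau(x-y))-f(y)\in-\operatorname{int}C(y)$ for small $\tau>0$, so $J(C)\subset D$. The inclusion in $E_w$ follows from (C1).

(iii) The functional $\lambda$ is negative on $-\operatorname{int}C(x)$. If $x\notin D$, then (C3) gives a descent direction for $\langle\lambda,f\rangle$ within $K_\rho$. Hence $x\in D$ and $\|x\|<\rho$. By convexity, $x$ minimizes $\langle\lambda,f\rangle$ over $K$, so $x\in J(C)$.

(iv) An unbounded section gives $d\ne0$ such that $x+\tau d\in K$ and $f(x+\tau d)\le f(x)$ for all $x\in K$ and $\tau\ge0$ [16, Section 8]. For $\varepsilon>0$, Kakutani's theorem on $K_\rho\times\Delta$ gives $x_\varepsilon$ and $\lambda_\varepsilon\in\Lambda(x_\varepsilon)$ such that $x_\varepsilon$ minimizes $\langle\lambda_\varepsilon,f\rangle-\varepsilon\langle d,\cdot\rangle$ over $K_\rho$. This function strictly decreases in the direction $d$, so $\|x_\varepsilon\|=\rho$. A limit point as $\varepsilon\to0$ contradicts (iii). □

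By (iv), nothing is lost by assuming bounded sections.

**Lemma 3.2.** *Let $f$ have bounded sections, and let $J\subset K$ be compact with $f(J)\subset E_w$. Suppose that $\sigma:K\setminus J\to Y$ is continuous and bounded, and that $f(x)\not\le\sigma(x)$ for all $x\in K\setminus J$. Then $J=J(C)$ for an admissible $C$ whose values are pointed polyhedral cones.*

*Proof.* On $J$, put $C(x)=R^m_+$. For $x\notin J$, let $v=f(x)-\sigma(x)$, so that $v^+\ne0$, and put
$$\kappa=\frac{\|v^+\|^2}{2\|v\|},\qquad C(x)=\{z:\langle v^++\kappa e_i,z\rangle\ge0,\ i=1,\dots,m\}.\tag{3.2}$$
The vectors $v^++\kappa e_i$ are nonnegative and linearly independent. Hence $C(x)$ is pointed and (C1) holds. They depend continuously on $x\in K\setminus J$, which gives (C2) at these points. For $x\in J$, the closed set $W(x)$ contains every $W(x')$, which gives (C2) there too.

Since $f(J)\subset E_w$, we have $J\subset J(C)$. For $x\notin J$, the inequalities $\langle v^++\kappa e_i,v\rangle\ge\|v^+\|^2/2$ show that $v\in\operatorname{int}C(x)$. Choose $u\in K$ with $f(u)\le\sigma(x)$. Then
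$$f'(x;u-x)\le f(u)-f(x)\le-v,\tag{3.3}$$
so all three vectors lie in $-\operatorname{int}C(x)$. Thus $x\notin J(C)$. Moreover, (C3) holds with $D=\{u\in K:f(u)\le b\}$, where $b$ is an upper bound for $f(J)$ and for the range of $\sigma$. □

**Theorem 3.3.** *Let $f$ have bounded sections. Every realizable set is a compact subset of $E_w$. For a compact $S\subset E_w$, the following are equivalent:*

(i) *$S$ is realizable;*

(ii) *some path in $P$ tends to $S$;*

(iii) *some path in $E$ tends to $S$;*

(iv) *some path $\gamma$ in $Y$ satisfies $\omega(t):=\max\{\operatorname{dist}(z,S):z\in L(\gamma(t))\}\to0$.*

*In this case $K\cap f^{-1}(S)=J(C)$ for an admissible $C$ whose values are pointed polyhedral cones depending only on $f(x)$.*

*Proof.* (i)⇒(ii). Let $S=f(J(C))$ and $X=K_\rho\times\Delta$. For $0\le\varepsilon\le1$, define
$$\Phi(x,\lambda,\varepsilon)=\Big(\operatorname*{argmin}_{K_\rho}\langle\lambda+\varepsilon e,f\rangle\Big)\times\Lambda(x).\tag{3.4}$$
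This map has closed graph and nonempty convex values. Let $F\subset X\times[0,1]$ be its compact set of fixed points. By Lemma 3.1(iii), the points of $F$ with $\varepsilon=0$ satisfy $\|x\|<\rho$ and $f(x)\in S$. Hence there is $\varepsilon_0>0$ such that $\|x\|<\rho$ at all points of $F$ with $\varepsilon\le\varepsilon_0$. At these points, $f(x)$ minimizes $\langle\lambda+\varepsilon e,\cdot\rangle$ over $Y$.

Let $\Pi$ be the nearest-point projection onto $Y$, and put $a=a(x,\lambda,\varepsilon)=f(x)-\lambda-\varepsilon e$. The preceding minimality says that
$$\Pi(a)=f(x)\quad\text{on }F\cap\{\varepsilon\le\varepsilon_0\}.\tag{3.5}$$
Let $U$ consist of the points of $X\times(0,\varepsilon_0]$ whose distance to $F$ is less than $\varepsilon$ and at which $\Pi(a)-a\in\operatorname{int}R^m_+$. This set is relatively open, and it contains $F\cap\{0<\varepsilon\le\varepsilon_0\}$ by (3.5). Lemma 2.7 gives a path in $U$ along which $\varepsilon\to0$.

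Let $\gamma(t)$ be the value of $\Pi(a)$ along this path. Since $\Pi(a)$ minimizes $\langle\Pi(a)-a,\cdot\rangle$ over $Y$, we have $\gamma(t)\in P$. The path in $U$ is bounded, and all its cluster points lie in $F\cap\{\varepsilon=0\}$. By (3.5) and continuity, $\gamma$ tends to $S$.

(ii)⇒(iii)⇒(iv). Use $P\subset E$ and $L(y)=\{y\}$ for $y\in E$.

(iv)⇒(i). Since $\gamma(t)\in L(\gamma(t))$, the path is bounded. Choose $t_1<t_2<\cdots$ with $\omega(t)<1/(k+1)$ for $t\ge t_k$. Let $\tau$ be a continuous nonincreasing function on $(0,\infty)$ with $\tau(1/k)=t_k$ and $\tau=t_1$ on $[1,\infty)$. Then
$$\omega(\tau(\delta))<\delta\qquad\forall\delta>0.\tag{3.6}$$
The set $J=K\cap f^{-1}(S)$ is compact, and $f(J)=S$. For $x\in K\setminus J$, put $\sigma(x)=\gamma(\tau(\operatorname{dist}(f(x),S)))$. By (3.6), every point of $L(\sigma(x))$ is strictly closer to $S$ than $f(x)$ is. Thus $f(x)\not\le\sigma(x)$, and Lemma 3.2 applies. The resulting cones depend only on $f(x)$. □

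We call (MOP) *semialgebraic* if the graph of $f|_K$ is semialgebraic.

**Corollary 3.4.** *Let $f$ have bounded sections, and let $S\subset E_w$ be compact. If $S$ meets $E$, it is realizable. If it is realizable, it meets $\overline P$. If $E$ is closed or (MOP) is semialgebraic, then $S$ is realizable if and only if it meets $\overline E$.*

*Proof.* Use a constant path for the first assertion and a cluster point for the second. These two assertions settle the case of closed $E$. In the semialgebraic case $E$ is semialgebraic, so by the curve selection lemma each point of $\overline E$ is the limit of a path in $E$. □

The next theorem also covers sets that are not unions of fibers of $f$.

**Theorem 3.5.** *Let $K$ be compact, and let $J\subset K$ be compact with $f(J)\subset E_w$. Then $J=J(C)$ for some admissible $C$ if and only if there is a continuous $\sigma:K\setminus J\to E$ with $\sigma(x)\ne f(x)$ for all $x\in K\setminus J$.*

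*Proof.* If $\sigma(x)\in E$ and $f(x)\le\sigma(x)$, then $f(x)=\sigma(x)$. Sufficiency therefore follows from Lemma 3.2.

Conversely, let $J=J(C)$. By (C2), the sets $\{x\in K:f(u)-f(x)\in-\operatorname{int}C(x)\}$, $u\in K$, form an open cover of $K\setminus J$. A subordinate partition of unity gives a continuous $y:K\setminus J\to Y$ with $y(x)-f(x)\in-\operatorname{int}C(x)$. By (C1), this vector is not in $R^m_+$, so $\mu(x)=\max_i(f_i(x)-y_i(x))>0$. Put $\sigma(x)=r(y(x),\mu(x))$. For an index attaining the maximum, Lemma 2.8(ii) gives $\sigma_i(x)<f_i(x)$. □

*Example 3.6.* Let $K=[0,1]^2$ and $f(x)=(x_1,-x_1)$. Every nonempty compact subset of $E=f(K)$ is realizable. However, Theorem 3.5 and the intermediate value theorem show that every solution set meets every curve joining the left side of $K$ to the right side.

## 4. Existence of Pareto Optimal Solutions and Minimal Solution Sets

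For a constant admissible cone, any point that is componentwise at least as good as a solution is again a solution. Hence some solution is Pareto optimal. For variable cones, whether this persists depends on the topology of the frontier.

**Theorem 4.1.** *Let $f$ have bounded sections. The following are equivalent:*

(i) *for every admissible $C$, the set $J(C)$ contains a Pareto optimal point;*

(ii) *every bounded path in $E$ has a cluster point in $E$;*

(iii) *every continuous map $\sigma:E\to E$ with bounded range has a fixed point.*

*If $K$ is compact, (iii) is the fixed-point property of $E$. If (MOP) is semialgebraic, the conditions hold if and only if $E$ is closed.*

*Proof.* By Theorem 3.3, the cluster set of a bounded path in $E$ is realizable, and every realizable set contains such a cluster set. Hence (i) and (ii) are equivalent.

Suppose that a bounded path $\gamma$ in $E$ has a cluster set $S$ disjoint from $E$. With $\tau$ as in (3.6), the map $y\mapsto\gamma(\tau(\operatorname{dist}(y,S)))$ moves each point of $E$ strictly closer to $S$. Thus (iii) implies (ii).

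Now assume (ii), and let $\sigma$ be as in (iii). The closed convex hull $X$ of $\sigma(E)$ is a compact subset of $Y$. Apply Lemma 2.7 to $\Phi(y,\varepsilon)=\sigma(r(y,\varepsilon))$ and $U=\{\|y-\Phi(y,\varepsilon)\|<\varepsilon\}$. We obtain a path $(y(t),\varepsilon(t))$ in $U$ with $\varepsilon(t)\to0$. The path $\gamma(t)=r(y(t),\varepsilon(t))$ lies in $E$, is bounded by Lemma 2.8, and satisfies
$$\gamma(t)\le y(t)+\varepsilon(t)e\le\sigma(\gamma(t))+2\varepsilon(t)e.\tag{4.1}$$
At a cluster point $z\in E$ we get $z\le\sigma(z)$. Since $\sigma(z)$ is efficient, $z=\sigma(z)$.

The semialgebraic statement follows from Corollary 3.4. □

The following family supplies our remaining examples.

**Lemma 4.2.** *Let $k=m-2\ge1$ and $K=[0,1]^k\times[0,1]$. Let $a,b$ be smooth functions on $R^k$ that are nonnegative on $[0,1]^k$. For small $\kappa>0$, the map*
$$f(\theta,s)=(\theta_1,\dots,\theta_k,-s,\psi(\theta,s)),\qquad\psi=\sum_{j}(\theta_j-2)^2+\kappa\big((a(\theta)s-b(\theta))^+\big)^2,\tag{4.2}$$
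*is injective and has convex components on $K$. Its Pareto optimal points form the set*
$$\{(\theta,s)\in K:s=1\}\cup\{(\theta,s)\in K:a(\theta)>0,\ a(\theta)s\ge b(\theta)\}.\tag{4.3}$$

*Proof.* Injectivity is clear. Put $\ell=as-b$ and differentiate in a direction $(v,c)$, denoting derivatives in $\theta$ along $v$ by subscripts. Where $\ell>0$,
$$(\ell^2)''=2(\ell_v+ac)^2+2\ell\ell_{vv}+4\ell a_vc.\tag{4.4}$$
There $\ell\le a$, so $|\ell a_vc|\le|a_v|(|\ell_v+ac|+|\ell_v|)$. Completing the square gives
$$(\ell^2)''\ge-2a_v^2-4|a_v\ell_v|-2a|\ell_{vv}|\ge-M\|v\|^2\tag{4.5}$$
for a constant $M$. On any segment, $(\ell^+)^2$ has a Lipschitz derivative, and its second derivative vanishes almost everywhere on $\{\ell\le0\}$. Hence $\psi$ is convex if $\kappa M\le2$.

For small $\kappa$, the function $\psi$ is strictly decreasing in each $\theta_j$. It is nondecreasing in $s$. Thus $(\theta,s)$ fails to be Pareto optimal exactly when $\psi(\theta,s')=\psi(\theta,s)$ for some $s'\in(s,1]$. This gives (4.3). □

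Being Lipschitz and convex on $K$, the function $\psi$ extends to a finite convex function on the whole space. Adding one variable constrained to be zero makes $n=m$, as in [17]. Since $f$ embeds $K$, we can apply our criteria directly in $K$.

*Example 4.3.* Let $m=3$, $K=[0,1]^2$, and $f=(\theta,-s,(\theta-2)^2+\theta^2s^2/4)$. The last component is convex on $K$, since its Hessian has positive trace and determinant $\theta^2(1-3s^2/4)\ge0$. Take the half-spaces
$$C(\theta,s)=\{z:\langle\lambda,z\rangle\ge0\},\qquad\lambda=(4-\theta-s-\theta s^2/2,\ 0,\ 1).\tag{4.6}$$
A point is a solution exactly when it minimizes $\langle\lambda,f\rangle$ with $\lambda$ frozen at that point. The gradient there is $(\theta-s,\theta^2s/2)$. If $\theta>0$, minimality requires $s\ge\theta$, and then decreasing $s$ is an improvement. If $\theta=0$, minimality requires $s=0$. So the only solution is $(0,0)$, and it is Pareto dominated by $(0,1)$.

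*Example 4.4.* In Lemma 4.2, take $k=1$, $a=\exp(-1/\theta)$, and $b=a\sin^2(1/\theta)$, both extended by zero for $\theta\le0$. The Pareto optimal points form the set
$$\{(\theta,s):0<\theta\le1,\ \sin^2(1/\theta)\le s\le1\}\cup\{(0,1)\},\tag{4.7}$$
whose closure also contains $\{0\}\times[0,1)$. A path in (4.7) with no cluster point in (4.7) would have $\theta(t)\to0$ and eventually $s(t)<1$. Then $\theta(t)>0$ and $\sin^2(1/\theta(t))<1$ for all large $t$, contrary to the intermediate value theorem. Thus every solution set contains a Pareto optimal point, although $E$ is not closed. In particular, meeting $\overline E$ does not suffice for realizability in general.

We turn to the realizable sets that are minimal under inclusion.

**Theorem 4.5.** *Every minimal realizable set is a continuum. If $m\le3$ or (MOP) is semialgebraic, then every realizable set contains a realizable singleton.*

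*Proof.* Let $S$ be realizable. By Lemma 3.1(iv) and Theorem 3.3, it contains the cluster set $Z$ of a bounded path $\gamma$ in $E$, and $Z$ is a realizable continuum. This proves the first assertion. Corollary 3.4 settles the semialgebraic case and the case $Z\cap E\ne\emptyset$. By Lemma 2.8(iii), it remains to treat the case in which $m=3$ and each point of $Z$ lies in exactly one $Y_i$.

Let $\pi_i:R^3\to R^2$ delete the $i$th coordinate. The compact sets $Z_{ik}=\{z\in Z:z-e_i/k\in Y\}$, $k\ge1$, cover $Z$.

*Step 1: each $\pi_i(Z_{ik})$ is totally disconnected.* Take $i=3$ and assume $Z_{3k}\ne\emptyset$. By (2.4), $\pi_3(Z_{3k})$ lies on the boundary of $Y'=\pi_3(Y)$. Since $Y'+R^2_+=Y'$, this boundary meets each line parallel to $(1,1)$ in one point, which depends continuously on the line. So if the claim fails, $\pi_3(Z_{3k})$ contains an arc $I$ of this boundary.

On $Y'$, the function $g(w)=\min\{s:(w,s)\in Y\}$ is finite, nonincreasing, and lower semicontinuous. By Baire's theorem, $g|_I$ is continuous at some point $w_0$ other than the ends of $I$. Each $w\in Y'$ near $w_0$ satisfies $w\ge w'$ for a point $w'\in I$ near $w_0$. Therefore
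$$\limsup_{Y'\ni w\to w_0}g(w)\le g(w_0).\tag{4.8}$$
As $E$ lies in the graph of $g$, no point of $\overline E$ over $w_0$ belongs to $Y_3$. This contradicts $w_0\in\pi_3(Z_{3k})$.

*Step 2: $Z$ is a point or a segment parallel to an axis.* Suppose that two distinct points of $Z$ lie on a line parallel to $e_i$. The upper one lies in $Y_i$. If the lower one lies in $Y_j$, then so does the upper one by (2.3), and hence $j=i$. Thus both lie in $Y_i$.

Call two points equivalent if they coincide or are joined in $Z$ by a segment parallel to an axis. By the preceding observation, this is an equivalence relation. It is closed and has connected classes. The quotient $q(Z)$ is therefore a metrizable continuum, and preimages of continua under $q$ are continua.

The preimage of a continuum in $q(Z_{ik})$ projects into $\pi_i(Z_{ik})$. By Step 1 it lies on one line parallel to $e_i$, so it is a single class. Thus no $q(Z_{ik})$ contains a nondegenerate continuum. By Baire's theorem, one of these sets has interior in $q(Z)$. But every nonempty open subset of a nondegenerate continuum contains a nondegenerate continuum [13, Chapter V]. Hence $q(Z)$ is a point.

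*Step 3: the lowest point of $Z$ is realizable.* After renumbering, $Z=\{w\}\times[s_0,s_1]\subset Y_3$. Put $z=(w,s_0)$ and $d=(1,1,0)$. The function
$$h(p)=\min\{\alpha\in R:p+\alpha d\in Y\}\tag{4.9}$$
is finite and convex, hence continuous, on the open set $\{p:p_3>\inf_{y\in Y}y_3\}$. This set contains $z$ because $z\in Y_3$, and $h(z)=0$ because $z\notin Y_1$. For large $t$, define
$$p(t)=(\gamma_1(t),\gamma_2(t),\min\{\gamma_3(t),s_0\}),\qquad y(t)=p(t)+h(p(t))d.\tag{4.10}$$
Then $y$ is a path in $Y$ converging to $z$.

We claim that $y(t)\notin Y_3$. If $p(t)=\gamma(t)$, then $y(t)=\gamma(t)\in E$. Otherwise $p_3(t)<\gamma_3(t)$, and efficiency of $\gamma(t)$ gives $h(p(t))>0$. If $y(t)-\tau e_3\in Y$ with $\tau>0$, the segment from this point to $\gamma(t)$ contains a point $p(t)+\alpha d$ with $\alpha<h(p(t))$. This contradicts (4.9).

Consequently all points of $L(y(t))$ have third coordinate $y_3(t)$, which tends to $s_0$. These sets are uniformly bounded, and their limit points lie in $L(z)$. Since $z\notin Y_1\cup Y_2$, we have $\pi_3(L(z))=\{w\}$. So $L(y(t))$ shrinks to $z$, and $\{z\}$ is realizable by Theorem 3.3(iv). □

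The bound $m\le3$ is sharp.

**Theorem 4.6.** *Let $m\ge4$, and let $X\subset R^{m-3}$ be a continuum. There is a problem (MOP) with $m$ objectives, with $K$ compact and $f|_K$ injective, in which a homeomorphic copy $J$ of $X$ is the solution set for some admissible $C$, while no proper subset of $J$ is the solution set for any admissible $C$.*

*Proof.* We may assume $X\subset(0,1)^{m-3}$. The open $\delta$-neighborhoods of $X$ are connected. Traversing finer and finer finite nets of $X$ inside smaller and smaller neighborhoods gives a path $\alpha:[1,\infty)\to(0,1)^{m-3}$ with cluster set $X$. Write $\theta=(\xi,u)\in R^{m-3}\times R$, and consider the open set
$$G=\{(\xi,u):0<u<1,\ \|\xi-\alpha(1/u)\|<u\}.\tag{4.11}$$
Apply Lemma 4.2 with $b=0$ and a smooth $a\ge0$ that is positive exactly on $G$. A point $(\theta,s)\in K$ is then Pareto optimal if and only if $s=1$ or $\theta\in G$.

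The path $(\alpha(t),1/t,0)$, $t\ge2$, consists of Pareto optimal points and has cluster set $J=X\times\{0\}\times\{0\}$. By Theorem 3.3, $J$ is a solution set.

Suppose that $C$ is admissible and $J(C)\subset J$. By Theorem 3.3, a path $(\xi(t),u(t),s(t))$ of Pareto optimal points tends to $J(C)$. Since $s(t)\to0$, we have $(\xi(t),u(t))\in G$ for large $t$. Thus $u(t)$ is positive and tends to zero, and $\|\xi(t)-\alpha(1/u(t))\|\to0$. On each tail, $1/u(t)$ takes all sufficiently large values. The cluster set of the path is therefore all of $J$, so $J(C)=J$. □

*Remark 4.7.* By Theorems 4.5 and 4.6, the minimal realizable sets of all problems (MOP) are, up to homeomorphism, exactly the continua in Euclidean spaces. For closed $K$, Theorem 3.3 sharpens [17, Theorem 4.1] to a necessary and sufficient condition on the optimal values. Applied to a single efficient value, it recovers the density theorem of Arrow, Barankin, and Blackwell [1].

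The perturbation in (3.4) resembles those used to refine stationary points [11]. The use of an escaping path to defeat the fixed-point property is due to Klee [10], who treated convex sets. Okhezin [14] showed that such paths are the only obstruction for contractible polyhedra. The equivalence of (ii) and (iii) in Theorem 4.1 is a counterpart for convex Pareto frontiers.

## References

[1] K. J. Arrow, E. W. Barankin, and D. Blackwell, "Admissible points of convex sets," in *Contributions to the Theory of Games*, vol. 2, pp. 87–91, Princeton University Press, 1953.

[2] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasiliensis Mathematicae*, vol. 4, pp. 183–191, 1960.

[3] G. Y. Chen, X. X. Huang, and X. Q. Yang, *Vector Optimization: Set-Valued and Variational Analysis*, Springer, 2005.

[4] S. Deng, "Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization," *Journal of Optimization Theory and Applications*, vol. 96, pp. 123–131, 1998.

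[5] B. C. Eaves, "Homotopies for computation of fixed points," *Mathematical Programming*, vol. 3, pp. 1–22, 1972.

[6] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, 2014.

[7] A. M. Geoffrion, "Proper efficiency and the theory of vector maximization," *Journal of Mathematical Analysis and Applications*, vol. 22, pp. 618–630, 1968.

[8] V. T. Hieu, E. A. S. Köbis, M. A. Köbis, and P. H. Schmölling, "Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization," arXiv:2312.14783.

[9] X. X. Huang, X. Q. Yang, and K. L. Teo, "Characterizing nonemptiness and compactness of the solution set of a convex vector optimization problem with cone constraints and applications," *Journal of Optimization Theory and Applications*, vol. 123, pp. 391–407, 2004.

[10] V. L. Klee, "Some topological properties of convex sets," *Transactions of the American Mathematical Society*, vol. 78, pp. 30–45, 1955.

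[11] G. van der Laan, D. Talman, and Z. Yang, "Refinements of stationary points with applications to noncooperative games and economics," *SIAM Journal on Optimization*, vol. 16, pp. 854–870, 2006.

[12] A. Mas-Colell, "A note on a theorem of F. Browder," *Mathematical Programming*, vol. 6, pp. 229–233, 1974.

[13] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.

[14] V. P. Okhezin, "On the fixed-point theory for non-compact maps and spaces. I," *Topological Methods in Nonlinear Analysis*, vol. 5, pp. 83–100, 1995.

[15] H. Robbins, "Some complements to Brouwer's fixed point theorem," *Israel Journal of Mathematics*, vol. 5, pp. 225–226, 1967.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] X.-K. Wu, J.-W. Chen, and Y.-Z. Zou, "Nonemptiness and compactness of solutions set for nondifferentiable multiobjective optimization problems," *Journal of Applied Mathematics*, 2011.
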